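# Self-Sizing from the Residual Core: Exact Miss Control for Random-Sign IBLTs, Asymptotically Optimal at Bounded Load

Claude

*Autonomous unpublished manuscript*

## Abstract

When a random-sign Invertible Bloom Lookup Table (IBLT) with $M$ cells and $k\ge3$ cells per key fails to decode, the receiver needs an upper bound $U$ on the difference size $d$. Wu's Skellam rule guarantees $\Pr(U<d\mid\text{failure})\le u$ in the limit $M\to\infty$. Assuming ideal hashing and error-free recognition of pure and empty cells, we give a deterministic rule with this guarantee for **every** $M>k$ and every $d\ge2$. It is computable in polynomial time for fixed $k$.

The rule has a load limit $L>1$, which can be any constant. For loads $d/M\le L'<L$, including the critical window, it is asymptotically uniformly most accurate among all valid rules based on the counts and the peeling record. Below the peeling threshold it returns $d$ itself with conditional probability tending to one. Between the threshold and $L$, its extra capacity is asymptotically smaller than the Skellam rule's by an explicit factor, about 8.6 just above the threshold for $k=3$. Beyond load $L$ it asymptotically matches the Skellam rule. A closed-form variant keeps Wu's asymptotic guarantee and achieves the same savings at each fixed noncritical load below $L$.

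## 1 Introduction

Two hosts with nearly equal sets can find the keys on which they disagree by subtracting IBLTs and peeling the result [4]. The table size is chosen before the number $d$ of such keys is known. A self-sizing protocol therefore starts with a small table [2]. If peeling stalls, the receiver derives a bound $U$ from that table and requests a second one sized for $U$ keys. A bound below $d$ endangers the second round, and every unit above $d$ costs bandwidth.

Wu [1] introduced the random-sign IBLT for this task, together with the Skellam rule, which reads the sum of squared counts before peeling. With $F$ denoting failure, the main theorem of that paper [1, Theorem 5.6] states that

$$\limsup_{M\to\infty}\ \sup_{d\ge2}\ \Pr(U<d\mid F)\le u.\tag{1.1}$$

This leaves two questions. First, (1.1) certifies no particular table size. The experiments in [1] exceed the target at $M=64$, and a risk bound for a specified $M$ is listed there as future work. Second, (1.1) does not say how small a valid bound can be.

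We address both by reading the table after peeling. Recovered keys are counted without error, so only the residual core has to be estimated. We show that the likelihood of a large core depends on $d$ essentially through one statistic. Conditioning on failure preserves this property, however rare failure is. Inverting the exact conditional distribution of that statistic then gives both validity and optimality.

**Main results and contributions.** Fix $k\ge3$, $u\in(0,1/2)$ and a load limit $L>1$. We use the ideal model of Section 2 and leave the table format unchanged.

- The exact rule removes the limit from (1.1) (Theorem 4.3(i)).
- Uniformly over $d\le L'M$ with $L'<L$, no rule that satisfies (1.1) and reads the counts and peeling record asymptotically overshoots less often, by any amount (Theorem 4.3(ii)). For $d\ge LM$ the exact rule matches the Skellam rule (Theorem 4.3(iii)).
- We determine the extra capacity at every fixed noncritical load below $L$. Above the threshold it is strictly smaller than that of the Skellam rule. A closed-form rule satisfying (1.1) attains the same limit (Theorem 4.5).

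**Structure of the paper.** Section 2 gives the model, Section 3 the estimator, and Section 4 the two rules. Sections 5 and 6 discuss related work and limitations. The appendices contain the remaining proofs and the exact evaluation.

## 2 Model and the post-failure view

### 2.1 The random-sign IBLT and the residual core

Let $M>k$ and $K=\binom Mk$. Under $P_n$ there are $n$ differing keys. Each independently receives a uniform $k$-subset of the cells, called its edge, and a uniform sign. This is the law of the difference table however the keys are divided between the hosts [1, Proposition 3.2]. A cell's count is the sum of the signs of its keys.

Peeling repeatedly removes an edge that contains a cell of degree one. It stops at the 2-core, and $F$ is the event that this core is nonempty. For $n\ge2$ write $P_n^F=P_n(\cdot\mid F)$. Two equal edges cause failure, so $P_n(F)\ge1/K$. Adding keys cannot remove a core, so $P_n(F)$ is nondecreasing in $n$. Each removal empties a cell, so $P_n(F)=1$ for $n>M$.

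Let $r$ be the number of recovered keys and $e=n-r$ the number of core edges. Let $V$ be the set of core cells, $m=|V|$, and $C_v$ the residual counts. The **view** $Y$ consists of the set of recovered signed edges, the set $V$, and $(C_v)_{v\in V}$. It determines the original counts.

The receiver identifies $V$ as the cells with a nonzero residual field. We assume that this test, like the purity test in [1], makes no error. With ideal 64-bit checksums, it errs with probability at most $M2^{-64}$ on any fixed mapping.

The sum of the core signs is $s=k^{-1}\sum_{v\in V}C_v$. A candidate $n\ge2$ is **compatible** with a view if $n\equiv r+s\pmod2$. The true size is always compatible.

### 2.2 The conditional miss rate and the Skellam rule

A **rule** maps failure views to upper bounds, possibly with randomization. Its conditional miss rate is $P_d^F(U<d)$, and it is **asymptotically valid** if it satisfies (1.1).

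Let $\widetilde d$ be the sum of the squared original counts, divided by $k$. Let $G_n$ be the distribution function of $n+2\varepsilon+\frac2k(N_1-N_2)$. Here $\varepsilon$ is a uniform sign, $N_1,N_2$ are Poisson with mean $k^2(n-2)(n-3)/(4M)$, and all three are independent. This distribution has mean $n$ and variance at most $4+2n^2/M$. The Skellam rule is

$$U_{\rm Sk}=\sup\{n\ge2:G_n(\widetilde d)>u\}.$$

We use Wu's approximation theorem [1, Theorem 5.4]:

$$\sup_{n\ge2}\ \sup_t\ \bigl|P_n^F(\widetilde d\le t)-G_n(t)\bigr|\longrightarrow0.\tag{2.1}$$

By the central limit theorem, uniformly in $t$ and in $n$ with $n/M$ bounded away from zero,

$$G_n(t)=\Phi\bigl((t-n)/\gamma_n\bigr)+o(1),\qquad\gamma_n=n\sqrt{2/M}.\tag{2.2}$$

Put $z_u=\Phi^{-1}(1-u)$. All asymptotic statements take $M\to\infty$ with $k,u,L$ fixed and are uniform over the stated ranges.

## 3 Estimation from the residual core

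### 3.1 The core estimator

A *Poisson cell* with parameter $\mu>0$ holds $a$ positive and $b$ negative keys, where $a,b$ are independent $\operatorname{Pois}(\mu/2)$ variables. Put $D=a+b$, $C=a-b$ and $x=1-\exp(-\mu)$. Define

$$\nu(\mu)=\Pr(D\ge2),\qquad\alpha(\mu)=\frac{\mu}{kx^{k-1}},\qquad\eta(\mu)=\frac{\mu x}k=\alpha x^k.$$

These will describe $m/M$, $d/M$ and $e/M$. We have

$$(\log\alpha)'=\frac1\mu\Bigl(1-\frac{(k-1)\mu}{\exp(\mu)-1}\Bigr).$$

Hence $\alpha$ decreases to a unique minimum at some $\mu_c$ and then increases, and $\alpha''(\mu_c)>0$. The value $\alpha_c=\alpha(\mu_c)$ is the peeling threshold [15]. Further define

$$h_\mu(c)=\mathbb E[D\mid C=c,\ D\ge2],\qquad w(\mu)=\mathbb E\bigl[(D-h_\mu(C))^2;\ D\ge2\bigr],$$

$$\frac1{\sigma(\mu)^2}=\frac{k^2}{w}-\frac{k-1}{\eta}-\frac1\alpha.\tag{3.1}$$

**Proposition 3.1 (Variance comparison).** For every $\mu>0$, the right side of (3.1) is positive, and $\sigma<\sqrt2\,\alpha x^{k-1}<\sqrt2\,\alpha$.

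*Proof.* Take variances and covariances conditionally on $D\ge2$, and put
$$v=\nu\operatorname{Var}D=\mu^2+\mu x-\mu^2x^2/\nu.$$
Since $\mu>x$, we have $\nu=x-\mu(1-x)<x^2$, and therefore $v<\mu x=k\eta$.

Given $D$, the variable $C^2$ has mean $D$ and variance $2D(D-1)$. Thus $\nu\operatorname{Cov}(D,C^2)=v$ and $\nu\operatorname{Var}C^2=v+2\mu^2$. The predictor $h_\mu(C)$ is at least as good as the best affine function of $C^2$, so $w\le v-v^2/(v+2\mu^2)$. Equivalently, $1/w\ge1/v+1/(2\mu^2)$. It follows that
$$\sigma^{-2}>\frac{k^2}{2\mu^2}+\frac1\eta-\frac1\alpha>\frac{k^2}{2\mu^2}.\qquad\square$$

**Definition 3.2 (Core estimator).** Given a failure view, solve $\nu(\hat\mu)=m/(M+1)$ and put
$$H=\sum_{v\in V}h_{\hat\mu}(C_v),\qquad e_0=H/k,\qquad n_0=r+e_0,$$
$$T=n_0+M\sigma(\hat\mu)^2\Bigl(\log\frac{n_0}{e_0}+k\log\frac{H}{M\hat\mu}\Bigr).\tag{3.2}$$
We evaluate $T$ with a fixed rounding procedure. Each weight $h_{\hat\mu}(c)$ is replaced by a multiple of $1/M$ within $1/M$ of it. The resulting value of (3.2) is replaced by an integer within 1 of it.

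Here $n_0$ counts the recovered keys and adds a prediction of the number of core edges. The second term is one Newton step on the log-likelihood.

### 3.2 The Gaussian likelihood after failure

**Definition 3.3 (Regular views).** A failure view is *regular* if the following hold, with $\alpha$, $\eta$ and the Poisson cell evaluated at $\hat\mu$.

- (R1) $\mu_c-M^{-1/5}\le\hat\mu\le3kL$ and $|r-M(\alpha-\eta)|\le M^{0.51}$.
- (R2) $|s|\le M^{0.51}$ and $\max_v|C_v|\le\log M$.
- (R3) For each $c$, the number of $v\in V$ with $C_v=c$ is within $M^{0.515}$ of $M\Pr(C=c,\ D\ge2)$.

Among the regular views compatible with $n$, let $\mathcal R_n$ contain those with $|M\alpha(\hat\mu)-n|\le M^{0.51}$. Let $\mathcal W_n$ contain those with $|M\alpha(\hat\mu)-n|\le2M^{0.53}$.

Regular views have $m=\Theta(M)$. In contrast, a core with $e=2$ is a duplicate pair and has $m=k$.

**Lemma 3.4 (Structure of failures).** Uniformly for $2\le n\le2LM$:

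(a) $P_n^F(e\ne2,\ Y\notin\mathcal R_n)\to0$;

(b) $\sup_tP_n^F(Y\in\mathcal R_n,\ T=t)\to0$;

(c) $P_n(Y\in\mathcal R_n)\to1$ if $n\ge\alpha_cM+M^{0.6}$.

The proof is in Appendix A. Let $\sigma_d=\sigma(\mu)$, where $\mu\ge\mu_c$ solves $\alpha(\mu)=\max(d/M,\alpha_c)$.

**Theorem 3.5 (Gaussian likelihood).** On regular views, $T=M\alpha(\hat\mu)+O(M^{0.52})$. Let $d\le LM$, $y\in\mathcal W_d$, $n\equiv d\pmod2$ and $|n-d|\le M^{0.53}$. Then $\sigma(\hat\mu)=\sigma_d+O(M^{-1/5})$ and

$$\frac{P_n(Y=y)}{P_d(Y=y)}=\exp\Bigl(\beta Z-\frac{\beta^2}2+o(1)\Bigr),\qquad\beta=\frac{n-d}{\sigma_d\sqrt M},\quad Z=\frac{T-d}{\sigma_d\sqrt M}.\tag{3.3}$$

The proof is in Appendix B. For these $n$ we have $\mathcal R_n\subseteq\mathcal W_d$. Conditioning on $F$ multiplies the ratio (3.3) by a number that does not depend on $y$. We will therefore need no limit law for the selection effect in the critical window.

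**Corollary 3.6 (Gaussian limit).** Uniformly for $\alpha_cM+M^{2/3}\le d\le LM$, we have $Z\Rightarrow\mathcal N(0,1)$ under $P_d^F$.

*Proof.* Fix a real $\beta$ and choose $n\equiv d\pmod2$ with $n=d+\beta\sigma_d\sqrt M+O(1)$. By Lemma 3.4(c), both $P_d(\mathcal W_d)$ and $P_n(\mathcal W_d)$ tend to one. Since $Z=O(M^{0.03})$ on $\mathcal W_d$, summing (3.3) gives
$$\mathbb E_d[\exp(\beta Z)\mid Y\in\mathcal W_d]\to\exp(\beta^2/2).$$
Convergence of moment generating functions proves the claim. $\square$

## 4 The exact rule for all table sizes

### 4.1 Constructing the rule

For a candidate $n$, define the test statistic

$$T_n(y)=\begin{cases}T,&n\le LM,\ m>k,\\+\infty,&n\le LM,\ m=k,\ n\le r+2,\\-\infty,&n\le LM,\ m=k,\ n>r+2,\\\widetilde d,&n>LM.\end{cases}$$

**Definition 4.1 (Exact rule).** Put $p_n(y)=P_n^F\bigl(T_n(Y)\le T_n(y)\bigr)$. Accept $n$ if it is compatible with $y$ and $p_n(y)>u$. Let $U^*$ be the maximum of $r+2$ and all accepted candidates.

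**Proposition 4.2 (Exact evaluation).** No candidate above $\max\{LM,\ (1+\sqrt{M\widetilde d/k})^2/u^2\}$ is accepted. Each $p_n(y)$ is a rational number that can be computed deterministically in time $(nM)^{O(k)}$.

The proof is in Appendix C. In particular, $U^*$ is always finite.

### 4.2 The exact rule controls the miss rate and is optimal at bounded load

**Theorem 4.3 (Main theorem).** Fix $k\ge3$, $u\in(0,1/2)$ and $L>1$. In the model of Section 2 the following hold.

(i) For every $M>k$ and every $d\ge2$,
$$P_d^F(U^*<d)\le u.$$

(ii) For every $0<L'<L$ and every asymptotically valid rule $U'$ based on the view,
$$\limsup_{M\to\infty}\ \sup_{2\le d\le L'M}\ \sup_{n>d}\ \bigl[P_d^F(U^*\ge n)-P_d^F(U'\ge n)\bigr]\le0.$$

(iii) Uniformly over $n>d\ge LM$,
$$P_d^F(U^*\ge n)=P_d^F(U_{\rm Sk}\ge n)+o(1).$$

*Proof of (i).* A miss requires $p_d(Y)\le u$. This event is a lower tail of $T_d(Y)$, and its probability is at most $u$ by the definition of $p_d$.

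*Proof of (ii).* By Lemma 3.4(a), we may assume that $e=2$ or $Y\in\mathcal R_d$.

*Step 1: distant candidates.* Put $t_0=(L+L')M/2$. By (2.1) and Chebyshev's inequality, $\widetilde d\le t_0$ with probability $1-o(1)$. Chebyshev's inequality also gives $\sup_{n>LM}G_n(t_0)=O(1/M)$. By (2.1) again, all candidates $n>LM$ are then rejected for large $M$.

Now consider $d<n\le LM$, and let $\zeta_n=o(1)$ be the probability in Lemma 3.4(a). If the observed core has $e=2$, then
$$p_n=P_n^F(m=k,\ e>2)\le\zeta_n.$$
All these candidates are rejected, so $U^*=d$.

If $Y\in\mathcal R_d$, the observed $T$ is $d+O(M^{0.52})$. Under $P_n^F$, we have $T_n\ge n-O(M^{0.52})$ except with probability $\zeta_n$. Hence every candidate $n>d+M^{0.53}$ is rejected.

*Step 2: reduction to one test.* For $j\le LM$, put
$$t_j=\inf\{t\in\mathbb Z:P_j^F(T_j\le t)>u\}.$$
For a compatible view with $m>k$, candidate $j$ is accepted exactly when $T\ge t_j$. For large $M$ we have $t_j>-\infty$, because $P_j^F(T_j=-\infty)\le\zeta_j$.

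Consider the candidates $j\equiv d\pmod2$ in $[n,d+M^{0.53}]$. If there are none, Step 1 gives $P_d^F(U^*\ge n)=o(1)$. Otherwise choose one with the smallest $t_j$. Then
$$P_d^F(U^*\ge n)\le P_d^F(\mathcal W_d,\ T\ge t_j)+o(1).$$
Write $t=t_j$. Since $j\ge n$, it suffices to prove
$$P_d^F(\mathcal W_d,\ T\ge t)\le P_d^F(U'\ge j)+o(1).\tag{4.1}$$
We may assume that $t$ is finite.

*Step 3: comparison with the competing test.* By (3.3), on $\mathcal W_d$ we have
$$P_d^F(y)=(1+o(1))\,f(T(y))\,P_j^F(y)\tag{4.2}$$
for a positive decreasing function $f$. The definition of $t$ gives $P_j^F(T_j\le t)>u$. Under $P_j^F$, the event $e=2$ forces $T_j=+\infty$. Lemma 3.4(a,b) therefore yields
$$P_j^F(\mathcal W_d,\ T<t)\ge u-o(1).\tag{4.3}$$
Summing (4.2) over this event shows that $f(t)\le1/u+o(1)$.

Let $\varphi(y)=\mathbf1\{T(y)<t\}$, and let $\psi(y)$ be the probability that $U'<j$ on view $y$. Pointwise, $(\psi-\varphi)(f(T)-f(t))\le0$. Hence
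$$\sum_{y\in\mathcal W_d}(\psi-\varphi)P_d^F(y)\le f(t)\sum_{y\in\mathcal W_d}(\psi-\varphi)P_j^F(y)+o(1)\le o(1).$$
The last inequality uses (4.3) and $P_j^F(U'<j)\le u+o(1)$. Rearranging gives (4.1).

*Proof of (iii).* By (2.1) and (2.2), there is $\epsilon_M\to0$ with the following property. Both rules accept a compatible $j>LM$ if $\widetilde d\ge j-(z_u-\epsilon_M)\gamma_j$, and both reject $j$ if $\widetilde d\le j-(z_u+\epsilon_M)\gamma_j$. These thresholds increase with $j$, and the parity requirement moves a candidate by at most one. For either rule and $d<n\le2d$, it follows that
$$P_d^F(U\ge n)=\Phi\Bigl(\frac{d-n+z_u\gamma_n}{\gamma_d}\Bigr)+o(1).$$
At $n=2d$ this is $o(1)$, which also settles larger $n$. $\square$

### 4.3 A closed-form rule and the extra capacity

**Definition 4.4 (Closed-form rule).** Put $z(n)=z_u$ if $n\ge\alpha_cM+M^{2/3}$, and $z(n)=\sqrt{2\log(1/u)}$ otherwise. Accept a compatible $n\le LM$ if
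$$T_n\ge n-z(n)\,\sigma(\hat\mu)\sqrt M.$$
Accept a compatible $n>LM$ if $G_n(\widetilde d)>u$. Let $U^\circ$ be the supremum of $r+2$ and all accepted candidates.

This rule needs no enumeration. Beyond the Skellam test, it only evaluates (3.2).

**Theorem 4.5 (Extra capacity).** The rule $U^\circ$ satisfies (1.1). Moreover, let $d\ge2$, $d/M\to\rho<L$, and let $U$ be $U^*$ or $U^\circ$.

(a) If $0\le\rho<\alpha_c$, then $P_d^F(U=d)\to1$.

(b) If $\rho=\alpha(\mu)$ with $\mu>\mu_c$, then under $P_d^F$,
$$\frac{U-d}{\sigma(\mu)\sqrt M}\Rightarrow\mathcal N(z_u,1),\qquad\frac{U_{\rm Sk}-d}{\sqrt2\,\rho\sqrt M}\Rightarrow\mathcal N(z_u,1),$$
and $\sigma(\mu)<\sqrt2\,\rho\,(1-\exp(-\mu))^{k-1}$.

*Proof.* For (1.1), we bound the probability of rejecting $d$. For $d>LM$ it is at most $u+o(1)$ by (2.1). For $\alpha_cM+M^{2/3}\le d\le LM$, use Corollary 3.6.

For smaller $d$, put $z=\sqrt{2\log(1/u)}$. A core with $e=2$ causes no rejection. By Lemma 3.4(a), it remains to bound the probability of the set $\mathcal B\subseteq\mathcal R_d$ of rejecting views, which we may assume is nonempty. On $\mathcal B$ we have $Z\le-z+o(1)$. Choose $n<d$ of the same parity with $\beta=-z+o(1)$. The ratio (3.3) is then at least $(1-o(1))/u$ on $\mathcal B$. Since the failure probability is nondecreasing in the number of keys,
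$$P_d(\mathcal B)\le(u+o(1))P_n(F)\le(u+o(1))P_d(F).$$
This proves (1.1).

The rejections in Step 1 of the preceding proof also hold for $U^\circ$, directly from its definition. In case (a), $\mathcal R_d$ is eventually empty because $\alpha\ge\alpha_c$. Thus $e=2$ and $U=d$ with probability $1-o(1)$.

In case (b), Corollary 3.6 gives $t_j=j-(z_u+o(1))\sigma(\mu)\sqrt M$ uniformly for $|j-d|\le M^{0.53}$. The thresholds of $U^\circ$ have the same form, and larger candidates are rejected. Hence
$$U=T+z_u\sigma(\mu)\sqrt M+o_P(\sqrt M),$$
and Corollary 3.6 gives the first limit. Likewise, (2.2) gives $U_{\rm Sk}=\widetilde d+z_u\gamma_d+o_P(\sqrt M)$, and (2.1) gives the second limit. The inequality is Proposition 3.1. $\square$

By Theorem 4.3(ii), no asymptotically valid rule based on the view improves on the upper tail of the first limit. Table 4.1 evaluates the two scales.

**Table 4.1.** Limiting scale of the extra capacity for $k=3$, in units of $\sqrt M$. Values are rounded evaluations of (3.1).

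| $\mu$ | Load $\rho$ | Skellam rule, $\sqrt2\rho$ | New rules, $\sigma$ | Ratio |
|---|---|---|---|---|
| $\downarrow1.256$ | $\downarrow0.818$ | 1.16 | 0.134 | 8.6 |
| 2 | 0.892 | 1.26 | 0.291 | 4.3 |
| 3 | 1.11 | 1.57 | 0.572 | 2.7 |
| 6 | 2.01 | 2.84 | 1.98 | 1.4 |

## 5 Related work

**Sizing after failure.** The encoding, the Skellam rule and (2.1) are due to Wu [1]. Wu et al. [2] introduced the self-sizing protocol. Their Proposition 2.9 gives a finite-sample Chebyshev bound, which contains the factor $1/\Pr(F)$ and becomes vacuous for rare failures. For the standard IBLT, Wu [3] derives a selection law in the critical window and an asymptotically conservative bound for $d\gg\sqrt M$. All three papers estimate $d$ from the counts before peeling.

**Cores and stopping sets.** Our analysis of the peeling process adapts that of Janson and Luczak [5], with error bounds strong enough to condition on failure. Uniformity of the residual graph and its enumeration through Poisson degrees are standard; see Dembo and Montanari [6]. The small-core count follows [4] and [1, Lemma D.1]. Stopping-set recursions related to Appendix C are used in [7, 8] to study decoding probabilities. Estimating a load from occupied cells, as $\hat\mu$ does, goes back to linear counting [14].

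**Optimal confidence bounds.** Test inversion and the Neyman–Pearson argument for monotone likelihood ratios are classical [10]. So are Le Cam's one-step estimator and local asymptotic normality [12]. Fithian, Sun and Taylor [11] use the fact that selection preserves an exponential family. The contribution here is a statistic for the failed table that has a computable exact law and satisfies (3.3), even when failure is rare.

## 6 Discussion and conclusion

The exact rule bounds the joint miss rate of the two-round protocol by $u\Pr(F)$ at every table size, and it never returns an infinite bound. At fixed loads between the threshold and $L$, the finite guarantee comes with a strictly smaller limiting margin than the Skellam rule's.

The results have three limitations.

1. The exact evaluation has a large polynomial degree, and we do not claim that it is practical. The closed-form rule is inexpensive, but its guarantee is asymptotic.
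2. Optimality is relative to the view. It does not cover rules that exploit key values, the directions of recovered keys, or the hosts' set sizes.
3. We do not prove optimality when $d/M\to\infty$. We also make no accuracy comparison when $d/M$ approaches $L$ from below, where the rule changes statistic. Theorem 4.3(i) holds in both ranges.

## Appendix A. Hypergraph lemmas

A probability is *negligible* if it is smaller than every fixed negative power of $M$. Since $P_n(F)\ge1/K$, conditioning on $F$ preserves negligibility. The letter $\kappa$ denotes positive constants.

### A.1 Counting cores

No cell of $V$ ever has degree one during peeling. We can therefore replace the core by any *signed core on $V$* without affecting the recovered edges. This term means a sequence of signed $k$-subsets of $V$ covering each cell of $V$ at least twice. Recovered edges are distinct, so their labels can be assigned in $n!/e!$ ways. Hence

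$$P_n(Y=y)=\frac{n!}{e!}(2K)^{-n}\,\#\{\text{signed cores on }V\text{ with }e\text{ edges and counts }(C_v)\}.\tag{A.1}$$

The same argument shows that, given $V$ and the recovered keys, the signed core is uniform.

For a degree vector $a$ with sum $kj$, write the number of sequences of $j$ edges with these degrees as
$$\frac{(kj)!}{k!^j\prod_va_v!}\,\omega(a).$$
Here $\omega(a)\in[0,1]$ is the probability that a random pairing repeats no cell within an edge. We use a special case of McKay's formula for 0–1 matrices, contained in [9, Corollary 5.1]. If $j=\Theta(M)$ and $\max_va_v\le M^{0.1}$, then

$$\omega(a)=\exp\Bigl(-\frac{k-1}{2kj}\sum_va_v(a_v-1)+o(1)\Bigr).\tag{A.2}$$

Let $a_v,b_v$ be the positive and negative degrees in the core, and let $D_v=a_v+b_v$. There are $e_\pm=(e\pm s)/2$ edges of each sign. Suppose $e=\Theta(M)$ and $|s|\le M^{0.51}$. Applying Stirling's formula to $\binom e{e_+}/\binom{ke}{ke_+}$ shows that the number of signed cores with degrees $(a,b)$ is

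$$\frac{\sqrt k\,(ke)!}{k!^e\,2^{(k-1)e}}\exp\Bigl(\frac{(k-1)s^2}{2e}+o(1)\Bigr)\frac{\omega(a)\omega(b)}{\prod_va_v!\,b_v!}.\tag{A.3}$$

We also use a standard **local limit estimate**. Consider at most $M$ independent integer variables with uniformly bounded third absolute central moments. Suppose that $\kappa M$ of them have two consecutive atoms of mass at least $\kappa$, and that their sum has an integer mean. Then the sum equals its mean with probability $(1+o(1))(2\pi\operatorname{Var})^{-1/2}$. Indeed, its characteristic function is bounded in modulus by $\exp(-\kappa'Mt^2)$ on $[-\pi,\pi]$. Lyapunov's theorem and dominated convergence in the inversion formula give the claim.

### A.2 The size of the core

**Lemma A.1.** Uniformly for $2\le n\le2LM$, with $P_n^F$-probability $1-O(1/M)$, either $e=2$ or

$$|e-M\eta(\hat\mu)|+|n-M\alpha(\hat\mu)|\le M^{0.51},\qquad\hat\mu\ge\mu_c-M^{-1/5}.\tag{A.4}$$

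If $n\ge\alpha_cM+M^{0.6}$, then $F$ and (A.4) hold with $P_n$-probability $1-o(1)$.

*Proof. Small cores.* A core with $j$ edges covers at most $v=\lfloor kj/2\rfloor$ cells. For $2\le j\le M/k$, a union bound gives
$$P_n(e=j)\le\binom nj\binom Mv\Bigl(\frac vM\Bigr)^{kj}\le\Bigl(\frac{C_kn}M\Bigr)^j\Bigl(\frac jM\Bigr)^{\lceil(k-2)j/2\rceil},$$
with $C_k$ depending only on $k$. For $j=3$ this is $O(n^2M^{-k-1})$. For $j\ge4$, drop the ceiling. If $\epsilon>0$ is a small enough constant, consecutive terms then have ratio at most $1/2$ up to $j=\epsilon M$. Their sum is $O(n^4M^{-2k})=O(n^2M^{-k-1})$.

Bonferroni's inequality for duplicate pairs gives $P_n(F)\ge\kappa n^2M^{-k}$. Thus $P_n^F(3\le e\le\epsilon M)=O(1/M)$.

*The peeling process.* Assume $n\ge\epsilon M$, and put $N=kn$, $\lambda=N/M$ and $\delta=M^{-1/2}\log M$. Throw $N$ balls independently into the cells, and partition them uniformly into groups of $k$. Our model arises by conditioning on no group repeating a cell. That event has probability $(1-O(1/M))^n\ge\kappa$. It therefore suffices to prove the remaining claims in the ball model, outside a negligible event.

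Give the balls independent uniform marks in $(0,1)$. At each step, remove a ball that is alone in its cell, chosen without looking at marks. Take the $k-1$ remaining balls with the largest marks as its partners, and remove them too. This reveals the partition with the correct law.

Let $p_j$ be the last partner mark after $j$ steps, with $p_0=1$. Given the history, the remaining marks are independent and uniform on $(0,p_j)$. Thus
$$-\log p_j=\sum_{i=0}^{j-1}\sum_{l=1}^{k-1}\frac{E_{il}}{N-ki-l}$$
with independent standard exponentials $E_{il}$, extended independently after the process stops. By Bernstein's inequality and a union bound, outside a negligible event,

$$N-kj=Np_j^{k/(k-1)}+O(M\delta)\tag{A.5}$$

at all performed steps with $n-j\ge\epsilon M$. In this range $\mu_j=\lambda p_j$ is bounded away from zero, and it changes by $O(\delta)$ per step.

Let $m(p)$ count the cells containing at least two balls with marks below $p$, and let $\ell(p)$ count those balls. Changing one ball changes either quantity by at most 4. Apply McDiarmid's inequality on a grid of mesh $1/M$ and use monotonicity in $p$. Outside a negligible event, for all $p$,
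$$m(p)=M\nu(\lambda p)+O(M\delta),\qquad\ell(p)=kM\eta(\lambda p)+O(M\delta).$$

A removed ball with mark below $p_j$ was alone when removed, so its cell contains no other ball with mark below $p_j$. Hence $m(p_j)$ counts exactly the cells of current degree at least two, and $\ell(p_j)$ counts their balls. In particular $N-kj\ge\ell(p_j)$, with equality at termination. Dividing by $M\mu_j$ and using (A.5) gives $p_j^{1/(k-1)}\ge1-\exp(-\mu_j)-O(\delta)$. Equivalently,

$$\alpha(\mu_j)\ge n/M-O(\delta),\tag{A.6}$$

with equality up to $O(\delta)$ if the process terminates at step $j$.

*Large cores.* Suppose $e>\epsilon M$, and let $\mu$ be the final $\mu_j$. The estimates above give $\hat\mu=\mu+O(\delta)$ and the first inequality of (A.4). They also give $\lambda\ge k\alpha_c-O(\delta)>\mu_c$.

If $\mu<\mu_c$, some $\mu_j$ was within $O(\delta)$ of $\mu_c$. By (A.6),
$$\alpha_c\ge n/M-O(\delta)=\alpha(\mu)-O(\delta).$$
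Since $\alpha''(\mu_c)>0$, this forces $\mu\ge\mu_c-O(\sqrt\delta)$. This proves (A.4).

Finally let $n\ge\alpha_cM+M^{0.6}$. If $e\le\epsilon M$, the process reaches $n-j=\lceil\epsilon M\rceil$. There $\mu_j<\mu_c$ by (A.5), provided $\epsilon$ is small enough. The process has then passed within $O(\delta)$ of $\mu_c$, contradicting (A.6). $\square$

### A.3 Proof of Lemma 3.4

Condition on $V$ and the recovered keys, and assume (A.4). This gives (R1) and the required bound on $|M\alpha(\hat\mu)-n|$. The core signs are independent and uniform, so $|s|\le\sqrt{M\log M}$ with probability $1-o(1)$.

*Regularity.* The function $\mu\mapsto\mathbb E[D\mid D\ge2]=k\eta/\nu$ has positive derivative. It therefore equals $ke/m$ at some $\mu'=\hat\mu+O(M^{-0.49})$. Under $Q$, let the $(a_v,b_v)$ be independent Poisson cells with parameter $\mu'$, each conditioned on $D_v\ge2$.

Call $(a,b)$ *typical* if $\max_vD_v\le\log M$ and each pair of values occurs within $M^{0.51}$ of its expected number of times under $Q$. By Hoeffding's inequality and Poisson tail bounds, atypical vectors have negligible $Q$-probability. Typical vectors satisfy (R3), $\max_v|C_v|\le\log M$ and $\sum_vD_v^2=O(M)$.

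The total number of signed cores is $2^e(ke)!\,k!^{-e}\sum_D\omega(D)/\prod_vD_v!$, where $D_v\ge2$ and $\sum_vD_v=ke$. On this set $Q(a,b)$ is proportional to $1/\prod_va_v!b_v!$. Also $1/D!=2^{-D}\sum_{a+b=D}1/(a!b!)$. By (A.3), when $|s|\le\sqrt{M\log M}$ the conditional probability of $(a,b)$ is therefore at most
$$\frac{M^{O(1)}\,Q(a,b)}{\mathbb E_Q[\omega(D);\ \sum_vD_v=ke]}.$$
By (A.2), $\omega(D)\ge\kappa$ on typical vectors. The local limit estimate then bounds the denominator below by $\kappa M^{-1/2}$. Thus $(a,b)$ is typical with probability $1-o(1)$. Together with Lemma A.1, this proves (a) and (c).

*Atoms.* For (b), we may further fix an unsigned core with $\sum_vD_v^2=O(M)$. For a large constant $\Delta$, at most $\sum_vD_v^2/\Delta\le e/2$ edges meet a cell of degree above $\Delta$. Call the other edges *light*.

The neighbourhood of a light edge consists of all edges meeting it, including itself. It has at most $k\Delta$ members, and each edge belongs to at most $k\Delta$ such neighbourhoods. We can therefore greedily choose $\kappa M$ light edges with disjoint neighbourhoods.

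Expose the signs of all unchosen edges. Independently for each chosen edge, all its other neighbours are positive with probability at least $2^{-k\Delta}$. Outside a negligible event, this happens for $\kappa M$ chosen edges. Expose the signs of the other chosen edges as well.

Changing a remaining sign from minus to plus increases $H$ by
$$\sum_{v\text{ in the edge}}\bigl(h_{\hat\mu}(D_v)-h_{\hat\mu}(D_v-2)\bigr)\ge\kappa.$$
Indeed, for $c\ge0$ the ratio
$$\frac{\Pr(C=c+2\mid D)}{\Pr(C=c\mid D)}=\frac{D-c}{D+c+2}$$
is strictly increasing in $D$, so $h_\mu(c+2)>h_\mu(c)$. The bound is uniform because $D_v\le\Delta$ and $\hat\mu$ lies in a compact interval.

The chosen edges are disjoint, so their contributions to $H$ add. Erdős's Littlewood–Offord theorem [13] states that a random signed sum of $N$ numbers, each at least $\kappa$, falls in any given interval of bounded length with probability $O(N^{-1/2})$.

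For fixed $r,m$, expression (3.2) has derivative at least $1/k$ in $H$. Allowing for rounding, the event $T=t$ confines $H$ to an interval of length $2k+2$. This proves (b). $\square$

## Appendix B. Proof of Theorem 3.5

Fix a regular view $y$, and evaluate $\alpha,\eta,w,\sigma$ at $\hat\mu$. Let $n$ range over compatible values with $|n-M\alpha|\le3M^{0.53}$, and put $e=n-r$. A *constant* below may depend on $y$ and $M$, but not on $n$.

*Tilting.* Put
$$\Psi(\theta)=\sum_{v\in V}\log\sum_{\substack{a-b=C_v\\a+b\ge2}}\frac{(\exp(\theta)/2)^{a+b}}{a!\,b!}.$$
Under $Q_\theta$, let the $(a_v,b_v)$ be independent Poisson cells with parameter $\exp\theta$, conditioned on count $C_v$ and degree at least two. The derivatives of $\Psi$ are the cumulants of $\sum_vD_v$. Summing over the degree vectors that contribute to (A.1) gives

$$\sum_{a,b}\frac{\omega(a)\omega(b)}{\prod_va_v!b_v!}=2^{ke}\exp\bigl(\Psi(\theta)-ke\theta\bigr)\ \mathbb E_\theta\Bigl[\omega(a)\omega(b);\ \sum_vD_v=ke\Bigr].\tag{B.1}$$

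Write $D_v=|C_v|+2B_v$. The support of $B_v$ starts at 0 or 1, and consecutive masses have ratio
$$\frac{\exp(2\theta)}{4(j+1)(j+1+|C_v|)}.$$
For bounded $\theta$, the $B_v$ thus have uniformly bounded exponential moments, and $\Psi'''=O(M)$. At $\theta_0=\log\hat\mu$, conditions (R2) and (R3) give
$$\Psi'(\theta_0)=H=kM\eta+O(M^{0.52}),\qquad W:=\Psi''(\theta_0)=Mw+O(M^{0.52}).$$

By (R1), $n_0=M\alpha+O(M^{0.52})$, so $ke-H=k(n-n_0)=O(M^{0.53})$. Choose $\theta=\theta_0+O(M^{-0.47})$ with $\Psi'(\theta)=ke$. Taylor's theorem gives

$$\Psi(\theta)-ke\theta=\Psi(\theta_0)-ke\log\hat\mu-\frac{k^2(n-n_0)^2}{2W}+o(1).\tag{B.2}$$

*The expectation in (B.1).* The mean of $\sum_vB_v$ is $(ke-\sum_v|C_v|)/2$, which is an integer by compatibility. By (R3), $\kappa M$ cells have count zero. The local limit estimate therefore yields
$$Q_\theta\Bigl(\sum_vD_v=ke\Bigr)=(2+o(1))(2\pi W)^{-1/2}.$$

Let $X=\sum_v[a_v(a_v-1)+b_v(b_v-1)]$. By (R2) and (R3), its mean at $\theta_0$ is $M\hat\mu^2/2+o(M)$. This mean has derivative $O(M\log M)$ in $\theta$, and $X$ has variance $O(M\log^2M)$. Apply Chebyshev's inequality at distance $M^{0.9}$, together with the exponential moment bound. Outside an event of $Q_\theta$-probability $o(M^{-1/2})$,
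$$X=M\hat\mu^2/2+o(M),\qquad\max_vD_v\le M^{0.1}.$$
When also $\sum_vD_v=ke$, formula (A.2) and $e_\pm\sim M\eta/2$ give
$$\omega(a)\omega(b)=\exp\Bigl(-\frac{(k-1)\hat\mu^2}{2k\eta}+o(1)\Bigr).$$
Since $\omega\le1$, the expectation in (B.1) is a constant times $1+o(1)$.

*The remaining factors.* Substitute (A.3), (B.1) and (B.2) into (A.1). The powers of two multiply to $2^{-r}$. Across our range of $n$, the quantity $s^2/e$ varies by $o(1)$. Since $k!K=M^k(1+O(1/M))$, the factor $K^{-n}k!^{-e}$ is a constant times $(1+o(1))M^{-ke}$. Therefore
$$\log P_n(y)=\text{const}+\Lambda(n)-\frac{k^2(n-n_0)^2}{2W}+o(1),$$
where
$$\Lambda(n)=\log\frac{n!\,(ke)!}{e!}-ke\log(M\hat\mu).$$

Extend the factorials by the gamma function, and let $g$ be the expression in parentheses in (3.2). Then $\Lambda'(n_0)=g+O(1/M)$. Throughout our range,
$$\Lambda''(n)=\frac1n+\frac{k-1}e+O(M^{-2})=\frac1M\Bigl(\frac1\alpha+\frac{k-1}\eta\Bigr)+O(M^{-1.47}).$$
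Using (3.1) and completing the square, we obtain

$$\log P_n(y)=\text{const}-\frac{(n-T)^2}{2M\sigma(\hat\mu)^2}+o(1).\tag{B.3}$$

The identity $\log(\alpha/\eta)+k\log(k\eta/\hat\mu)=0$ gives $g=O(M^{-0.48})$. Hence $T=M\alpha+O(M^{0.52})$. Rounding changes $H$ by at most 1 and $T$ by $O(1)$, so it does not affect (B.3).

*Fixing the variance.* Let $y\in\mathcal W_d$, and let $\mu$ be the parameter defining $\sigma_d$. Then $\alpha(\hat\mu)=\alpha(\mu)+O(M^{-0.47})$. Replacing $\hat\mu$ by $\max(\hat\mu,\mu_c)$ moves it by at most $M^{-1/5}$ and changes $\alpha$ by $O(M^{-2/5})$. The inverse of $\alpha$ on $[\mu_c,3kL]$ is Hölder continuous with exponent $1/2$. Thus $\hat\mu=\mu+O(M^{-1/5})$ and $\sigma(\hat\mu)=\sigma_d+O(M^{-1/5})$.

Replacing $\sigma(\hat\mu)$ by $\sigma_d$ in (B.3) costs $O(M^{-0.2+0.06})=o(1)$. Subtracting (B.3) at $d$ from (B.3) at $n$ gives (3.3). $\square$

## Appendix C. Exact evaluation and the search cutoff

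We prove Proposition 4.2.

*Cutoff.* For $n>LM$, failure is certain. By Cauchy–Schwarz, $\widetilde d\le t$ forces the sum of all $n$ signs to have absolute value at most $\sqrt{Mt/k}$. That sum lies on a lattice of spacing two, and its atoms have mass at most $n^{-1/2}$. Hence
$$p_n(y)\le\frac{1+\sqrt{M\widetilde d/k}}{\sqrt n},$$
which gives the cutoff.

*A sweep over the cells.* To count sequences of at most $n$ signed edges, first choose the signs and then process the cells in order. For each sign and each $l\in\{0,\dots,k\}$, record how many edges have received $l$ cells so far. Also record a running sum of integer cell weights of polynomial size.

A transition specifies how many edges from each unfinished class receive the next cell. Its multiplicity is a product of binomial coefficients. It determines the cell's degree and count, so we can impose a degree constraint and update the sum. At the end, retain the states in which every edge has $k$ cells. There are $(nM)^{O(k)}$ states and transitions, and all integers have polynomial length.

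With weights $c^2$, the sweep gives the law of $\widetilde d$, which settles $n>LM$. With $M$ times the rounded weights of Definition 3.2 and all degrees at least two, it counts signed cores on $m$ cells by the rounded value $\bar H$ of $H$. Denote this count by $J(m,e,\bar H)$. The weights and (3.2) are given by elementary functions and Poisson series, and can be evaluated to the required precision in polynomial time.

*Recovered edges.* Block a fixed set of $m$ cells, meaning that peeling may not use them as degree-one cells. Let $\tau(m,r)$ count the sequences of $r$ unsigned edges that still peel completely. Then
$$P_n(r,m,\bar H)=\binom nr\binom Mm\frac{\tau(m,r)\,J(m,n-r,\bar H)}{K^n\,2^{n-r}}.\tag{C.1}$$

Let $N(m,l,j)$ count the sequences of $j$ edges on the blocked cells and $l$ specified further cells that cover each further cell at least twice. The sweep computes this number too. Classifying all sequences of $r$ edges by what remains after blocked peeling gives
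$$K^r=\tau(m,r)+\sum_{j=1}^r\sum_{l=0}^{M-m}\binom rj\binom{M-m}l\,N(m,l,j)\,\tau(m+l,r-j).$$
This determines $\tau$ by induction on $r$.

For $n\le LM$, the statistic $T_n$ is a function of $(r,m,\bar H)$. Summing (C.1) therefore gives both $P_n(F)$ and $P_n(F,\ T_n\le T_n(y))$ exactly. Their ratio is $p_n(y)$. $\square$
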